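# Computational threshold for certifying rank aggregation via spectral method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Once a spectral method has ranked $n$ items, can one prove from the data that no other ranking fits the comparisons much better? We study this question for the Kemeny objective under the Erdős–Rényi outliers (ERO) model, where each item has about $d\gg\log n$ comparisons and a fraction $\eta$ of them are clean. The spectral ranking is asymptotically optimal as soon as $\eta^2d\to\infty$. We give a polynomial-time certificate of this fact for $\eta^2d\gg\log^2d$. We then show that any certificate that works with fewer comparisons can be turned into a forecaster for a latent-position model below its Kesten–Stigum threshold, and we prove that polynomials of degree $n^{\Omega(1)}$ fail at this forecasting task. If polynomial-time algorithms fail too, as the low-degree heuristic predicts, then $\eta^2d\asymp\log^2d$ is the threshold for certification. For a random tournament, whose optimum is $\Theta(n^{3/2})$, the best efficiently certifiable bound then lies between $\frac1{2\pi}n^{3/2}\log n$ and $\frac1\pi n^{3/2}\log n$ to leading order.

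## 1 Introduction

Given pairwise comparisons $H_{ij}=-H_{ji}$ on an edge set $E$ and a proposed ranking, how can we check that the ranking is nearly the best one? Put $T_{ij}=\operatorname{sign}(H_{ij})$, with $T_{ij}=0$ off $E$. The *gain* of a ranking $\sigma$ is the number of comparisons it agrees with minus the number it contradicts:

$$
G(\sigma)=\sum_{i<j}T_{ij}\operatorname{sign}(\sigma(i)-\sigma(j)),\qquad \mathrm{OPT}=\max_\sigma G(\sigma).\tag{1.1}
$$

The Kemeny mismatch $\sum_E|\operatorname{sign}(\sigma(i)-\sigma(j))-T_{ij}|$ equals $|E|-G(\sigma)$. So (1.1) is the Kemeny optimization, normalized so that a random ranking scores zero on average.

This problem is NP-hard, and spectral methods are used in its place. Their guarantees under the ERO model [DCT21, ZL23] assume that the outliers are random. A user who holds a single data set does not know this: the comparisons dismissed as outliers might support a different and better ranking. Excluding that possibility requires an upper bound on $\mathrm{OPT}$ that is valid for every input and nearly tight on ERO data. Our goal is to determine how many comparisons such a certificate needs.

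### 1.1 Related works

The signs of ERO data follow the noisy sorting model [BM08]. On complete graphs, Kunisky, Spielman and Yu [KSY24] showed that ranking by wins nearly maximizes (1.1) whenever strong recovery is possible. They bound $\mathrm{OPT}$ with high probability under the model, which does not certify a given instance.

For a uniformly random tournament, $\mathrm{OPT}=\Theta(n^{3/2})$ [S71, S80, dlV83]. Eigenvalue arguments give $O(n^{3/2}\log n)$, as in the treatment of Paley tournaments in [AS, §9.1]. The same logarithm appears in the $O(\log n)$-approximation of the gain by Charikar, Makarychev and Makarychev [CMM07], whose gap example uses a sine kernel like the one in Section 2.3. Worst-case hardness results such as [GMR08] do not apply to random inputs.

Evidence that certification is hard usually comes from *quiet planting*, in which a good solution is hidden so that the instance still looks random [BKW20, BBKMW21, BJ23]. This is difficult when the hidden structure has growing rank. Kothari, Vempala, Wein and Xu [KVWX23] met this obstacle for graph coloring, and noted that they knew no reduction between recovery and refutation in either direction.

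We avoid quiet planting by reducing from a prediction problem. The reduction uses the online tampering rule of Mahloujifar and Mahmoody [MM19], see also [EMM20], and reads its failures as next-bit predictions in the sense of Yao [Y82]. Related passages from upper bounds to predictors appear in online learning [C65, RS15] and in learning by refutation [V17, KL18]. Our low-degree bound uses the cumulant and duality methods of Schramm and Wein [ScW22] and of Sohn and Wein [SoW25]. Analogous bounds are known for block models with many communities [CMSW25] and for multi-frequency synchronization [KBK24, L26].

Our starting point is the work of Zhong and Ling [ZL23]. They introduce spectral ranking as a substitute for the Kemeny optimization. Improving on [DCT21], they prove for evenly spaced scores that its maximum displacement vanishes when $\eta^2d\gg\log n$. We return to the Kemeny objective and ask whether the substitute can be verified. Our main contribution is a lower bound for certification that matches a spectral certificate up to a constant factor. To our knowledge, no such bound was known even for random tournaments.

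### 1.2 Outline of the paper

Section 2 describes the models and algorithms, and Section 3 states the results. The proofs are in Sections A–C, and Section D lists the standard tools they use. All theorems are unconditional. The two hardness corollaries assume Conjecture 3.6.

### 1.3 Notations

We write $\mathrm i=\sqrt{-1}$, and $\mathbf 1$ and $J$ for the all-one vector and matrix. For a matrix $A$, $\|A\|$ is the operator norm, $\|A\|_*$ is the nuclear norm, and $|A|$ is the entrywise absolute value. Also $\langle A,B\rangle=\sum_{i,j}A_{ij}B_{ij}$.

A ranking is a permutation $\sigma$ of $[n]$, with larger values better. Let $(S_\sigma)_{ij}=\operatorname{sign}(\sigma(i)-\sigma(j))$, so that $G(\sigma)=\frac12\langle T,S_\sigma\rangle$. The average displacement $\bar\rho(\sigma,\tau)$ is the fraction of pairs that $\sigma$ and $\tau$ order differently. Thus

$$
\tfrac12\langle S_\sigma,S_\tau\rangle=\tbinom n2\,(1-2\bar\rho(\sigma,\tau)).\tag{1.2}
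$$

Logarithms are natural. "With high probability" means with probability $1-o(1)$ as $n\to\infty$, and $\lesssim$ hides a constant. Algorithms may use randomness and polynomial-length advice, such as the model parameters.

## 2 Preliminaries

### 2.1 Erdős–Rényi outliers model

Fix distinct scores $r_1,\dots,r_n\in[-M,M]$, and let $\sigma^*$ be the ranking they induce. Under $\mathrm{ERO}(\eta,p,n)$, independently for $i<j$,

$$
H_{ij}=\begin{cases}r_i-r_j&\text{with probability }\eta p,\\ \text{uniform on }[-M,M]&\text{with probability }(1-\eta)p,\\0&\text{with probability }1-p.\end{cases}
$$

Then $\bar T:=\mathbb ET=\eta pS_{\sigma^*}$. Throughout, we write

$$
d=pn,\qquad s=\eta\sqrt d .
$$

The expected gain of $\sigma^*$ is $\eta p\binom n2\sim\frac s2\,n\sqrt d$. We allow $\eta=0$. When $\eta=0$ and $p=1$, $T$ is a uniformly random tournament.

### 2.2 Spectral ranking and its certificate

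We use the unnormalized method of [DCT21, ZL23].

> **Algorithm 1 (spectral ranking).**
> 1. Compute a unit eigenvector $\phi$ of $\mathrm iH$ for its largest eigenvalue.
> 2. Multiply $\phi$ by a phase so that $\mathrm i\,\mathbf 1^\top\phi$ is real and nonnegative.
> 3. Output the ranking $\hat\sigma$ induced by $\operatorname{Re}\phi$.

A **certifier** is an algorithm $\mathcal A$ that satisfies $\mathcal A(H)\ge\mathrm{OPT}$ for every anti-symmetric input $H$ and every outcome of its coins. The model is used only to judge how small its output typically is.

Our certifier cuts a competing ranking into about $\sqrt d$ blocks. It bounds the comparisons between blocks by an operator norm and concedes all comparisons within blocks.

> **Algorithm 2 (spectral certificate, for $d>1$).**
> 1. Let $q$ be the power of two in $[\sqrt d,2\sqrt d)$, and let $h=\lceil n/q\rceil$. Set
> $$a=\frac{hq}{\pi}(2+\log q),\qquad b=pnh+\frac n2\,\big\||T|-pJ\big\|.$$
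> 2. Find a real anti-symmetric matrix $N$ that minimizes, up to additive error $1$,
> $$V(N)=\sum_{i<j}\big|N_{ij}-\eta p\,(S_{\hat\sigma})_{ij}\big|+a\|T-N\|.$$
> 3. Output $U=\eta p\binom n2+V(N)+b$.

Step 2 is a semidefinite program. Given $N$, the certificate can be checked with two operator-norm computations.

### 2.3 Forecasting in a cyclic model

The lower bound uses a second model. Fix $\lambda\in(0,1)$ and $\gamma\in(0,\frac12)$, and set

$$
L=\lfloor (pn)^\gamma\rfloor,\qquad\varepsilon=\frac\lambda{\sqrt{pn}},\qquad K(t)=2\sum_{k=1}^L\sin kt .
$$

In $\mathrm{CYC}(\lambda,\gamma,p,n)$, the items have independent hidden positions $\theta_i$, uniform on $[0,2\pi)$. For a pair $e=\{i<j\}$ write $K_e=K(\theta_i-\theta_j)$. Each pair belongs to $E$ independently with probability $p$. Given $\theta$ and $E$, the outcomes $x_e\in\{\pm1\}$, $e\in E$, are independent with means $\varepsilon K_e$. This is well defined for large $pn$, because $|\varepsilon K|\le2L\varepsilon\to0$.

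The kernel $K(\theta-\theta')$ has $2L$ nonzero singular values, all equal to $1$. Hence $\lambda<1$ places the model below the Kesten–Stigum threshold. Nevertheless, the frequencies add up in favor of the ranking by $\theta$:

$$
\mathbb E\big[K(\theta_1-\theta_2)\operatorname{sign}(\theta_1-\theta_2)\big]=\int_0^{2\pi}\frac{2\pi-t}{2\pi^2}K(t)\,dt=\frac2\pi\sum_{k=1}^L\frac1k .\tag{2.1}
$$

A **forecaster** is given a uniformly random pair $e$ and the data on all other pairs. It outputs a number $f\in[-1,1]$, and its **skill** is $\mathbb E[fK_e]$. Guessing $+1$ with probability $(1+f)/2$ then predicts a fresh comparison of $e$ correctly with probability $\frac12+\frac\varepsilon2\,\mathbb E[fK_e]$.

Since $|K(t)|\le\min\{2L,\,2/|\sin(t/2)|\}$, even a forecaster who knows $\theta$ has skill only $O(\log L)$.

## 3 Main results

**Assumption 3.1.** We have $d/\log n\to\infty$. For a constant $C_0$, every interval of length $t$ contains at most $C_0(nt/M+\sqrt n)$ scores.

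This covers the example $r_k=k$, $M=n$. It implies $\|r-\alpha\mathbf 1\|\asymp M\sqrt n$, where $\alpha$ is the mean score. So the signal-to-noise ratio of [ZL23] is $\mathrm{SNR}\asymp s/\sqrt{\log n}$.

### 3.1 Optimality and certification

The first theorem follows from known arguments and serves as a benchmark.

**Theorem 3.2 (near-optimality of Algorithm 1).** *Under Assumption 3.1, with high probability $\bar\rho(\hat\sigma,\sigma^*)\lesssim1/s$, and both $G(\hat\sigma)$ and $\mathrm{OPT}$ equal $\eta p\binom n2+O(n\sqrt d)$. In particular, $G(\hat\sigma)=(1-o(1))\,\mathrm{OPT}$ if $s\to\infty$.*

**Theorem 3.3 (guarantee for Algorithm 2).** *For every input and every ranking $\sigma$,*

$$
G(\sigma)\le U-\eta p\,n(n-1)\,\bar\rho(\sigma,\hat\sigma).\tag{3.1}
$$

*Under the ERO model and Assumption 3.1, with high probability*

$$
U\le\eta p\binom n2+\Big(\frac1\pi+o(1)\Big)n\sqrt d\,\log d .\tag{3.2}
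$$

If $s/\log d\to\infty$, Algorithm 2 therefore proves that $\mathrm{OPT}\le(1+o(1))G(\hat\sigma)$. By (3.1), it also proves that every Kemeny-optimal ranking is within average displacement $(\frac1\pi+o(1))\frac{\log d}s$ of $\hat\sigma$.

### 3.2 The logarithmic gap

The error term in (3.2) exceeds the one in Theorem 3.2 by a factor $\log d$. The next theorem shows that a certifier which avoids this loss can forecast within a constant factor of someone who knows the hidden positions.

**Theorem 3.4 (from certification to forecasting).** *Fix $\lambda\in(0,1)$, $\gamma\in(0,\frac12)$, $w\in(0,1]$ and $\delta\in(0,1)$. Let $d\to\infty$ and $\eta\to0$. The following holds for all large $n$. Suppose that under $\mathrm{ERO}(\eta,p,n)$ a certifier satisfies*

$$
\mathcal A(H)\le u:=(1-w^2)\,\eta p\binom n2+\Big(\frac{\lambda\gamma}\pi w^{3/2}-\delta\Big)n\sqrt d\,\log d\tag{3.3}
$$

*with probability at least $\delta$. Then there is a forecaster for $\mathrm{CYC}(\lambda,\gamma,p,\lfloor wn\rfloor)$ with skill at least $\frac{\delta^2}4\log d$. It uses polynomially many calls to $\mathcal A$ and polynomial additional time.*

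The certifier is a black box here. It may use the magnitudes $|H_{ij}|$, and it may even know the true scores.

Low-degree polynomials, in contrast, have vanishing skill.

**Theorem 3.5 (low-degree bound for forecasting).** *Fix $\lambda\in(0,1)$ and $\gamma\in(0,\frac12)$, and let $pn\to\infty$. In $\mathrm{CYC}(\lambda,\gamma,p,n)$, fix a pair $e_0$. Let $f$ be a real polynomial of degree at most $n^{(1-2\gamma)/10}$ in the outcomes on $E\setminus\{e_0\}$, with coefficients that depend arbitrarily on $E\setminus\{e_0\}$. Then for all large $n$,*

$$
\big|\mathbb E[fK_{e_0}]\big|\le\frac3{\sqrt{1-\lambda^2}}\cdot\frac L{\sqrt n}\,\big(\mathbb Ef^2\big)^{1/2}.
$$

For $\mathbb Ef^2\le1$ this bound is $O(n^{\gamma-1/2})$, whereas the skill in Theorem 3.4 diverges. Bounds of this kind are the standard evidence for average-case hardness, although they do not prove it; see [W25] for their scope and limits. Theorem 3.5 supports the following instance of the prediction that efficient inference stops at the Kesten–Stigum threshold [DKMZ11].

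**Conjecture 3.6.** *Fix $\lambda\in(0,1)$ and $\gamma\in(0,\frac12)$. Along any sequence with $pn/\log n\to\infty$, every polynomial-time forecaster for $\mathrm{CYC}(\lambda,\gamma,p,n)$ has skill $o(\log L)$.*

**Corollary 3.7 (threshold for certification).** *Suppose that Assumption 3.1 holds and that Conjecture 3.6 holds for at least one pair $(\lambda,\gamma)$. If $s\le C\log d$ for a constant $C$, then there is $c>0$ such that every polynomial-time certifier satisfies, with high probability,*

$$
\mathcal A(H)\ge\mathrm{OPT}+c\,n\sqrt d\,\log d\qquad\text{and}\qquad\mathcal A(H)\ge\Big(1+\frac{c\log d}{1+s}\Big)\mathrm{OPT}.
$$

**Corollary 3.8 (random tournaments).** *For a uniformly random tournament, Algorithm 2 certifies $\mathrm{OPT}\le(\frac1\pi+o(1))n^{3/2}\log n$ with high probability. If Conjecture 3.6 holds for all $(\lambda,\gamma)$, then every polynomial-time certifier outputs at least $(\frac1{2\pi}-o(1))n^{3/2}\log n$ with high probability.*

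We do not know how to close the factor of two between these constants.

We now compare these thresholds with [ZL23]. Take $r_k=k$ and $d\ge n^{\Omega(1)}$.

| Property of the spectral ranking | Condition | Source |
|---|---|---|
| Its gain is $(1-o(1))\,\mathrm{OPT}$ | $\mathrm{SNR}\gg1/\sqrt{\log n}$ | Theorem 3.2 |
| Its maximum displacement is $o(1)$ | $\mathrm{SNR}\gg1$ | [ZL23] |
| Its near-optimality is efficiently certifiable | $\mathrm{SNR}\gg\sqrt{\log n}$ | Theorem 3.3 |

Under the conjecture, the last condition is also necessary. In the range $1\ll\mathrm{SNR}\ll\sqrt{\log n}$, the spectral method places every item accurately, yet no efficient certifier can exclude a ranking with a hundred times its gain.

In general $\log d=2\log s+2\log(1/\eta)$, so $s\gg\log d$ is equivalent to $s\gg\log(2/\eta)$. Subject to Assumption 3.1, $\omega(n/\eta^2)$ comparisons suffice to find a near-optimal ranking, while the threshold for certifying it is $n\log^2(2/\eta)/\eta^2$.

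### 3.3 Main technique: steering toward acceptance

**Proof sketch for Theorem 3.4.** Replace the signs of the outliers by outcomes from the cyclic model. By (2.1), this creates a ranking with gain of order $n\sqrt d\log d$, so the certifier must output a large number.

The usual argument would stop here, having obtained a test between two distributions. That is not enough, because this planting is not quiet: it moves the mean of the signed 4-cycle count by about $\lambda^4L$ standard deviations.

We use a stronger property of the certifier. Its output must remain large after *any* $R$ outcomes are changed, where $R\asymp n\sqrt d\log d$. We read the outcomes one at a time and try to steer toward an input on which the output is small, overriding each outcome that has a large influence on this event. Each override makes definite progress, yet $R$ overrides cannot succeed. So the outcomes we leave alone must systematically undo the progress. This means that their influences, which we can estimate in advance, predict them.

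**Proof sketch for Theorem 3.5.** Duality bounds the squared skill by a weighted sum of squared cumulants, indexed by graphs that contain $e_0$. By rotation invariance, only 2-connected graphs contribute. Each edge contributes a factor of about $\lambda^2$, and each independent cycle a factor of about $L^2/n$.

## A Proofs of Theorems 3.2 and 3.3: the spectral certificate

### A.1 Coarse and fine parts of a ranking

Write $q=2^{\ell_0}$. For a ranking $\sigma$ and $0\le\ell\le\ell_0$, let $z_\ell(i)=\lceil2^\ell\sigma(i)/n\rceil$. These labels define nested partitions, since $z_{\ell-1}=\lceil z_\ell/2\rceil$. The blocks at level $\ell$ have size at most $\lceil n/2^\ell\rceil$. Put

$$
(C_\sigma)_{ij}=\operatorname{sign}\big(z_{\ell_0}(i)-z_{\ell_0}(j)\big),\qquad F_\sigma=S_\sigma-C_\sigma .
$$

**Lemma A.1.** *For every $\sigma$ we have $\|C_\sigma\|_*\le2a$. For every matrix $A$ with entries in $[-p,p]$, we have $\frac12|\langle T-A,F_\sigma\rangle|\le b$.*

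*Proof.* Let $Q$ be the $q\times q$ matrix with entries $\operatorname{sign}(j-k)$. If $z^q=-1$, then

$$
\sum_{k=1}^qQ_{jk}z^k=-z^j\sum_{k=1}^{q-1}z^k=-\frac{1+z}{1-z}\,z^j .
$$

This gives all $q$ eigenvalues of the normal matrix $Q$. Hence

$$
\|Q\|_*=2\sum_{k=1}^{q/2}\cot\frac{(2k-1)\pi}{2q}\le\frac{4q}\pi\sum_{k=1}^{q/2}\frac1{2k-1}\le\frac{2q}\pi(2+\log q).
$$

Up to relabeling, $C_\sigma$ is a principal submatrix of $Q\otimes J_h$. So $\|C_\sigma\|_*\le h\|Q\|_*\le2a$.

Next let $B_{ij}=1$ if $z_{\ell_0}(i)=z_{\ell_0}(j)$, and $B_{ij}=0$ otherwise. Then $|F_\sigma|\le B$ entrywise and $\langle J,B\rangle\le nh$. Also $B$ is positive semidefinite with trace $n$. Therefore

$$
\tfrac12|\langle T-A,F_\sigma\rangle|\le\tfrac12\langle|T|+pJ,B\rangle=p\langle J,B\rangle+\tfrac12\langle|T|-pJ,B\rangle\le b.\qquad\square
$$

Apply Theorem D.1 to $\mathrm i(T-\bar T)/\sqrt d$, to $(|T|-\mathbb E|T|)/\sqrt d$, and to $\mathrm i(H-\mathbb EH)/(2M\sqrt d)$. Since $\mathbb E|T|=p(J-I)$ and $pnh\le2n\sqrt d$, with high probability

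$$
\|T-\bar T\|\le(2+o(1))\sqrt d,\qquad b\lesssim n\sqrt d,\qquad\|H-\mathbb EH\|\le5M\sqrt d .\tag{A.1}
$$

### A.2 Proof of Theorem 3.2

**Uniform deviation of the gain.** We follow the dyadic argument of [dlV83]. Write $C_\sigma=\sum_{\ell=1}^{\ell_0}C_\sigma^{(\ell)}$, where $C^{(\ell)}_\sigma$ keeps the pairs that are first separated at level $\ell$. This matrix is determined by $z_\ell$, so it takes at most $2^{\ell n}$ values. It is supported on at most $n^22^{-\ell}$ pairs.

By Theorem D.3 with $t=\ell n$ and a union bound, with high probability

$$
\tfrac12\big|\langle T-\bar T,C^{(\ell)}_\sigma\rangle\big|\le n\sqrt{2d\,\ell\,2^{-\ell}}+\tfrac43\ell n\qquad\text{for all }\sigma\text{ and }\ell .
$$

Sum over $\ell$, using $\ell_0^2\lesssim\sqrt d$, and bound the fine part by Lemma A.1 with $A=\bar T$. With (1.2), this gives

$$
G(\sigma)=\eta p\tbinom n2\big(1-2\bar\rho(\sigma,\sigma^*)\big)+O(n\sqrt d)\qquad\text{uniformly in }\sigma.\tag{A.2}
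$$

The estimate of $\mathrm{OPT}$ follows.

**Displacement of $\hat\sigma$.** We may assume that $s$ exceeds a large constant, since otherwise the bound is trivial. The matrix $\mathrm i\,\mathbb EH=\mathrm i\eta p(r\mathbf 1^\top-\mathbf 1r^\top)$ has nonzero eigenvalues $\pm\mu$, where

$$
\mu=\eta p\sqrt n\,\|r-\alpha\mathbf 1\|\gtrsim\eta dM .
$$

Its top eigenvector is

$$
\bar\phi=\frac1{\sqrt2}\Big(\frac{r-\alpha\mathbf 1}{\|r-\alpha\mathbf 1\|}-\mathrm i\frac{\mathbf 1}{\sqrt n}\Big).
$$

By (A.1) and Theorem D.2, $\|\phi-\beta\bar\phi\|\lesssim1/s$ for some $\beta$ with $|\beta|=1$. The functional $v\mapsto\mathrm i\sqrt{2/n}\,\mathbf 1^\top v$ sends $\bar\phi$ to $1$ and $\phi$ to a nonnegative number. So $|\beta-1|\lesssim1/s$, and hence $\|\phi-\bar\phi\|\lesssim1/s$.

The ranking $\hat\sigma$ is induced by

$$
\alpha\mathbf 1+\sqrt2\,\|r-\alpha\mathbf 1\|\operatorname{Re}\phi=r+g,\qquad\text{where }\|g\|\lesssim M\sqrt n/s .
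$$

A misordered pair has $|r_i-r_j|\le2\max(|g_i|,|g_j|)$. By Assumption 3.1 and $s\le\sqrt n$, the number of such pairs is at most

$$
\sum_iC_0\Big(\frac{4n|g_i|}M+\sqrt n\Big)\lesssim\frac{n^{3/2}\|g\|}M+n^{3/2}\lesssim\frac{n^2}s .
$$

So $\bar\rho(\hat\sigma,\sigma^*)\lesssim1/s$. In all cases, including $\eta=0$, we obtain

$$
\eta p\,n^2\bar\rho(\hat\sigma,\sigma^*)\lesssim n\sqrt d.\tag{A.3}
$$

Substituting into (A.2) gives the estimate of $G(\hat\sigma)$. $\square$

### A.3 Proof of Theorem 3.3

Let $A=\eta pS_{\hat\sigma}$. For any anti-symmetric $N$,

$$
G(\sigma)=\tfrac12\langle A,S_\sigma\rangle+\tfrac12\langle N-A,C_\sigma\rangle+\tfrac12\langle T-N,C_\sigma\rangle+\tfrac12\langle T-A,F_\sigma\rangle .
$$

The first term is given by (1.2). The entries of $C_\sigma$ lie in $[-1,1]$ and $\|C_\sigma\|_*\le2a$, so the two middle terms total at most $V(N)$. The last term is at most $b$ by Lemma A.1. This proves (3.1).

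For (3.2), compare the computed $N$ with $\bar T$. Since $a=(\frac1{2\pi}+o(1))n\log d$, (A.1) and (A.3) give

$$
V(\bar T)=\eta p\,n(n-1)\bar\rho(\hat\sigma,\sigma^*)+a\|T-\bar T\|\le\Big(\frac1\pi+o(1)\Big)n\sqrt d\,\log d .
$$

Finally, $b+1\lesssim n\sqrt d$. $\square$

## B Proof of Theorem 3.4: from certification to forecasting

### B.1 The steering lemma

**Lemma B.1.** *Suppose a randomized test accepts $y\in\{\pm1\}^m$ with probability $\psi(y)$. Let $\bar\psi$ be the average of $\psi$ over the cube. For $R\ge1$ let*

$$
\psi_R(x)=\max\{\psi(y):y\text{ differs from }x\text{ in at most }R\text{ coordinates}\}.
$$

*There is a procedure that reads $x_1,\dots,x_m$ in order and announces $f_k\in[-1,1]$ before seeing $x_k$. It runs the test at most $m\lceil mR\rceil^2$ times, and for every $x$,*

$$
\mathbb E\sum_{k=1}^mf_kx_k\ge R\big(\bar\psi-\psi_R(x)\big)-1 .
$$

*The expectation is over the coins of the procedure.*

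*Proof.* The procedure builds a string $y$. Given $y_1,\dots,y_{k-1}$, define

$$
\Delta_k=\mathbb E_v\big[v_k\,\psi(y_1,\dots,y_{k-1},v_k,\dots,v_m)\big],
$$

where the $v_j$ are independent uniform signs. Fixing the $k$-th coordinate to $y_k$ changes the conditional average of $\psi$ by $\Delta_ky_k$. So, however $y$ is chosen,

$$
\sum_k\Delta_ky_k=\psi(y)-\bar\psi .\tag{B.1}
$$

At step $k$, estimate $\Delta_k$ by the empirical mean $\hat\Delta_k$ over $\lceil mR\rceil^2$ fresh runs of the test. Then $\mathbb E|\hat\Delta_k-\Delta_k|\le1/(mR)$. Proceed as follows.

- If $|\hat\Delta_k|>1/R$, announce $f_k=0$ and set $y_k=\operatorname{sign}\hat\Delta_k$. Call this step an *override*.
- Otherwise, announce $f_k=-R\hat\Delta_k$ and set $y_k=x_k$.

In both cases $f_kx_k\ge\mathbb 1\{k\text{ is an override}\}-R\hat\Delta_ky_k$. Let $Z$ be the number of overrides. Summing and using (B.1) gives

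$$
\sum_kf_kx_k\ge\big(Z-R\psi(y)\big)+R\bar\psi-R\sum_k|\hat\Delta_k-\Delta_k| .
$$

If $Z>R$, then $Z-R\psi(y)\ge0$. If $Z\le R$, then $y$ differs from $x$ in at most $R$ coordinates, so $\psi(y)\le\psi_R(x)$. Either way $Z-R\psi(y)\ge-R\psi_R(x)$. Taking expectations finishes the proof. $\square$

### B.2 Proof of Theorem 3.4

**Embedding.** Let $W$ be the set of the $n'=\lfloor wn\rfloor$ items with the highest scores. Place an instance $(E,x)$ of $\mathrm{CYC}(\lambda,\gamma,p,n')$ on $W$. Here $\varepsilon=\lambda/\sqrt{pn'}$ and $\log L=(\gamma+o(1))\log d$.

Build a matrix $H(x)$ using independent auxiliary randomness $\omega$:

- A pair not contained in $W$ is drawn from the ERO model.
- A pair in $W$ that is not in $E$ gets the value $0$.
- A pair $e=\{i<j\}\in E$ gets the value $r_i-r_j$ with probability $\eta$. Otherwise it gets $x_e$ times a uniform variable on $(0,M]$.

For fixed $(E,\omega)$, this defines $H(y)$ for every $y\in\{\pm1\}^E$. Let the test accept $y$ when $\mathcal A(H(y))\le u$. If $y$ is uniform, then $H(y)$ has exactly the ERO law. Hence

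$$
\mathbb E_{E,\omega}\,\bar\psi\ge\delta .\tag{B.2}
$$

**The hidden ranking.** Let $\tau$ put $W$ on top, ordered by $\theta$, and order the other items by their scores. Consider its gain on $H(x)$.

Each pair not contained in $W$ contributes $\eta p$ in expectation. Clean pairs inside $W$ contribute zero in expectation, by the symmetry of $\theta$. So by (2.1) and $\binom{n'}2\le w^2\binom n2$,

$$
\begin{aligned}
\mathbb EG(\tau)&=\eta p\Big[\binom n2-\binom{n'}2\Big]+(1-\eta)\,p\varepsilon\binom{n'}2\frac2\pi\sum_{k=1}^L\frac1k\\
&\ge u+(\delta-o(1))\,n\sqrt d\,\log d .
\end{aligned}
$$

Each summand of $G(\tau)$ has second moment $p$. Summands of disjoint pairs are independent, and summands of distinct overlapping pairs have covariance at most $2p^2$. Hence

$$
\operatorname{Var}G(\tau)\le n^2p+2n^3p^2\le3n^2d .
$$

Put $R=\frac\delta4n\sqrt d\log d$. By Chebyshev's inequality, $G(\tau)>u+2R$ with high probability.

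Changing one coordinate of $x$ changes $G(\tau)$ by at most $2$. So on this event, every $y$ within distance $R$ of $x$ gives an input $H(y)$ with $\mathrm{OPT}>u$. Since $\mathcal A$ is a certifier, the test never accepts such a $y$. Therefore

$$
\mathbb E\,\psi_R(x)=o(1).\tag{B.3}
$$

**The forecaster.** Apply Lemma B.1 conditionally on $(E,\omega)$, reading $E$ in lexicographic order. By (B.2) and (B.3), for large $n$,

$$
\mathbb E\sum_{e\in E}f_ex_e\ge\frac{\delta R}2 .\tag{B.4}
$$

Now define the forecaster. Given a pair $e$ and the data on the other pairs, it adds $e$ to the edge set and draws $\omega$. It runs the procedure until it reaches $e$, and outputs the announced value, which we call $\tilde f_e$. It never needs $x_e$.

Conditioning on $e\in E$ does not change the law of $\theta$ or of the other data. Given $\theta$ and everything that determines $f_e$, the outcome $x_e$ has mean $\varepsilon K_e$. Thus

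$$
\mathbb E\big[\mathbb 1\{e\in E\}f_ex_e\big]=p\varepsilon\,\mathbb E[\tilde f_eK_e].
$$

Sum over $e$, and use (B.4) together with $p\varepsilon\binom{n'}2\le\frac12n\sqrt d$. The skill is at least

$$
\frac{\delta R}{n\sqrt d}=\frac{\delta^2}4\log d .
$$

Since $|E|\le n^2$ and $R\le n^2$, the forecaster makes $O(n^{10})$ calls to $\mathcal A$. $\square$

### B.3 Proofs of Corollaries 3.7 and 3.8

In both corollaries $\eta=s/\sqrt d\to0$. Let $\mathcal A$ run in polynomial time, and let the conjecture hold for $(\lambda,\gamma)$. For fixed $w$ and $\delta$, the event (3.3) has probability less than $\delta$ for all large $n$. Otherwise Theorem 3.4 would contradict the conjecture along a subsequence. Since $\delta$ is arbitrary, with high probability

$$
\mathcal A(H)\ge(1-w^2)\,\eta p\binom n2+\Big(\frac{\lambda\gamma}\pi w^{3/2}-o(1)\Big)n\sqrt d\,\log d .\tag{B.5}
$$

For Corollary 3.7, choose $w$ with $C\sqrt w\le\lambda\gamma/\pi$. Then

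$$
w^2\eta p\binom n2\le\frac{\lambda\gamma}{2\pi}w^{3/2}\,n\sqrt d\,\log d .
$$

So (B.5) and Theorem 3.2 give the first inequality. The second follows, after decreasing $c$, from $\mathrm{OPT}\lesssim(1+s)n\sqrt d$.

For Corollary 3.8, take $\eta=0$ and $p=1$. The upper bound is (3.2). For the lower bound, take $w=1$ in (B.5) and let $\lambda\uparrow1$ and $\gamma\uparrow\frac12$. $\square$

## C Proof of Theorem 3.5: the low-degree bound

### C.1 Moments and cumulants

Identify a set $\Gamma$ of pairs with the graph it spans, and let $c(\Gamma)$ be the dimension of its cycle space. Put $m(\Gamma)=\mathbb E\prod_{e\in\Gamma}K_e$. The joint cumulant of $(K_e)_{e\in\Gamma}$ is

$$
\kappa(\Gamma)=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{P\in\mathcal P}m(P),\tag{C.1}
$$

where $\mathcal P$ ranges over the partitions of $\Gamma$.

We use two standard facts. First, a cumulant vanishes if its variables split into two nonempty independent families. Second, for $e_0\notin A$,

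$$
m(A\cup\{e_0\})=\sum_{B\subseteq A}\kappa(B\cup\{e_0\})\,m(A\setminus B).\tag{C.2}
$$

**Lemma C.1.** *We have $\kappa(\Gamma)=0$ unless $\Gamma$ is 2-connected with at least three vertices. In that case $|\kappa(\Gamma)|\le(2Lc^3)^c$, where $c=c(\Gamma)$.*

*Proof.* Write $K(t)=\sum_{1\le|k|\le L}\hat K_ke^{\mathrm ikt}$, where $|\hat K_k|=1$. Expand the product in $m(P)$ and integrate over $\theta$. The surviving terms correspond to integer circulations on $P$ with all values in $\{\pm1,\dots,\pm L\}$. A circulation is determined by its values off a spanning forest, and it vanishes on every bridge. Hence

$$
|m(P)|\le(2L)^{c(P)},\qquad m(P)=0\ \text{ if }P\text{ has a bridge}.\tag{C.3}
$$

In particular, a single edge has cumulant zero.

Suppose that $\Gamma$ splits into two nonempty edge sets with at most one common vertex. For any vertex $v$, the differences $\theta_i-\theta_v$ modulo $2\pi$, $i\ne v$, are independent. So the two families of variables $K_e$ are independent, and $\kappa(\Gamma)=0$. This proves the first claim.

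Now let $\Gamma$ be 2-connected. Cut it at the vertices of degree at least three into paths, which we call *threads*. If $\Gamma$ is a cycle, it counts as one thread. Otherwise, the numbers $v'$ of such vertices and $e'$ of threads satisfy $e'-v'=c-1$ and $3v'\le2e'$. In both cases there are at most $3c$ threads.

Consider a nonzero term of (C.1). By (C.3), no part has a vertex of degree one, so each part is a union of threads and contains a cycle. The cycle spaces of the parts have disjoint supports, so $\sum_Pc(P)\le c$. Hence there are at most $c$ parts, and $\prod_P|m(P)|\le(2L)^c$.

A partition of the threads into $j\le c$ parts is induced by at least $j!$ maps from the threads to $[c]$. So the weights $(|\mathcal P|-1)!$ of the nonzero terms sum to at most $c^{3c}$. $\square$

**Lemma C.2.** *At most $(\ell+1)^{3(c-1)}n^{\ell-c}$ 2-connected graphs $\Gamma\ni e_0$ have $\ell+1$ edges and $c(\Gamma)=c$.*

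*Proof.* Such a graph has $\ell+2-c\le\ell+1$ vertices. By Whitney's ear decomposition, it is built from $e_0$ by adding $c$ paths. Each path joins two existing vertices through new ones, and the first joins the ends of $e_0$.

For each later path, record its length and the positions of its two ends in the order in which vertices appear. This gives at most $(\ell+1)^3$ choices per path, and it determines the length of the first path. It remains to name the $\ell-c$ new vertices. $\square$

### C.2 Proof of Theorem 3.5

Delete $e_0$ from $E$, and let $D=\lfloor n^{(1-2\gamma)/10}\rfloor$. Given $E$, the polynomial $f$ is a linear combination of the monomials $x^A=\prod_{e\in A}x_e$ with $A\subseteq E$ and $|A|\le D$.

**A dual variable.** Define

$$
\xi_e=\frac{x_e-\varepsilon K_e}{1-\varepsilon^2K_e^2},\qquad\zeta=\sum_{B\subseteq E,\ |B|\le D}\varepsilon^{|B|}\,\kappa(B\cup\{e_0\})\prod_{e\in B}\xi_e .
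$$

Given $\theta$ and $E$, the variables $\xi_e$ are independent, with

$$
\mathbb E\xi_e=0,\qquad\mathbb E\,\xi_ex_e=1,\qquad\mathbb E\xi_e^2\le(1-4L^2\varepsilon^2)^{-1}.
$$

So for $A\subseteq E$ with $|A|\le D$, identity (C.2) gives

$$
\begin{aligned}
\mathbb E[\zeta x^A\mid E]&=\varepsilon^{|A|}\sum_{B\subseteq A}\kappa(B\cup\{e_0\})\,m(A\setminus B)\\
&=\varepsilon^{|A|}m(A\cup\{e_0\})=\mathbb E[K_{e_0}x^A\mid E].
\end{aligned}
$$

Therefore $\mathbb E[fK_{e_0}]=\mathbb E[f\zeta]$. By the Cauchy–Schwarz inequality, it suffices to bound $\mathbb E\zeta^2$.

**Estimation of $\mathbb E\zeta^2$.** Let $\nu=\lambda^2/(1-4L^2\varepsilon^2)$, so that $\nu\to\lambda^2<1$. Distinct products of the $\xi_e$ are orthogonal given $\theta$ and $E$. Also $\mathbb P(B\subseteq E)=p^{|B|}$ and $p\varepsilon^2=\lambda^2/n$. By Lemmas C.1 and C.2,

$$
\mathbb E\zeta^2\le\sum_{|B|\le D}\Big(\frac\nu n\Big)^{|B|}\kappa(B\cup\{e_0\})^2\le\sum_{\ell=2}^D\nu^\ell\sum_{c=1}^\ell(\ell+1)^{3(c-1)}c^{6c}\Big(\frac{4L^2}n\Big)^c .
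$$

Since $c\le2^{c-1}$ and $c\le D$, we have $c^{6c}\le(64D^6)^{c-1}$. Also $(\ell+1)^3\le8D^3$. So the inner sum is at most

$$
\frac{4L^2}n\sum_{c\ge1}\Big(\frac{2^{11}D^9L^2}n\Big)^{c-1}=(4+o(1))\frac{L^2}n ,
$$

because $D^9L^2/n\le n^{-(1-2\gamma)/10}$. Summing over $\ell$ gives

$$
\mathbb E\zeta^2\le\frac{(4+o(1))\,L^2}{(1-\lambda^2)\,n},
$$

which proves the theorem. $\square$

## D Matrix perturbation and concentration inequalities

**Theorem D.1** (from [BBK20], Theorem 2.6 and (2.4) of the arXiv version). *Let $X$ be an $n\times n$ Hermitian matrix whose upper-triangular entries are independent and centered. Suppose $\mathbb E|X_{ij}|^2\le1/n$ and $|X_{ij}|\le t_n$, where $t_n^2\log n\to0$. Then $\|X\|\le2+o(1)$ with high probability.*

**Theorem D.2** (Davis–Kahan). *Let $A$ and $\bar A$ be Hermitian. Suppose $\bar A$ has a simple eigenvalue $\mu>0$ and all its other eigenvalues are nonpositive. If $\|A-\bar A\|\le\mu/2$, then unit top eigenvectors $\phi$ of $A$ and $\bar\phi$ of $\bar A$ satisfy $\min_{|\beta|=1}\|\phi-\beta\bar\phi\|\le3\|A-\bar A\|/\mu$.*

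**Theorem D.3** (Bernstein). *Let $X_i$ be independent and centered, with $|X_i|\le2$ and $\sum_i\mathbb EX_i^2\le v$. Then for $t>0$, we have $|\sum_iX_i|\le\sqrt{2vt}+\frac43t$ with probability at least $1-2e^{-t}$.*
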